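# Lossless Compression of Value Predictions for Learning-Augmented $k$-Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Value predictions for the $k$-server problem on $N$ sites assign a number to each of $\binom Nk$ configurations. Li, Li and He (2026) compress them to a fixed set of landmarks and bound the loss by the covering radius. We determine, for every finite metric, exactly how many landmarks are needed to lose nothing when requests may carry penalties. If the metric embeds in a line or a circle, the answer is $k(N-k)+1$. One explicit landmark set then supports a polynomial-time policy that is optimal with exact values and has excess cost $O(k^2\sum_t\delta_t)$ with prediction errors $\delta_t$. On every other metric, all but at most two of the $\binom Nk$ configurations are needed, and fewer than $\binom{N-3}{k-1}$ landmarks force excess linear in the horizon. This obstruction is specific to landmarks. On every metric, $2k(N-k)+2$ fixed averages of the values determine all of them, and polynomially many Lipschitz features tolerate prediction error.

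## 1 Introduction

An online algorithm must act before it knows what its action will cost later. In a metrical task system (MTS; Borodin et al., 1992), it moves among the states of a metric space and pays for movement and service. The later cost of occupying a state is its canonical dual value, the optimal cost of the remaining tasks. Coester, Tudose and Turoczy (2026) show that predictions of these values are useful, stable and learnable. Their predictor reports one value per state in each round.

In important applications this is far too many. The $k$-server problem on $N$ sites has $\binom Nk$ states. Li, Li and He (2026) keep predictions only at a fixed set $L$ of *landmarks* and fill in the rest by Lipschitz extension. With exact landmark values, their excess cost over $T$ rounds is at most $2(T-1)r(L)$, where $r(L)$ is the covering radius. They prove that this order is optimal for one server on a line with sparse landmarks.

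For $k$ servers on a line, the covering radius of $m$ landmarks decays only like $m^{-1/k}$, and it vanishes only when every state is a landmark. Yet their experiments in this setting lose little after discarding most of the values. This raises the question:

<p align="center"><em>How many predicted values does the k-server problem need in order to lose nothing?</em></p>

**Our contributions.**

- **An exact dichotomy.** For $2\le k\le N-2$, the least number of fixed landmarks that permits optimal play on all request sequences with penalties is
$$
\begin{cases}k(N-k)+1&\text{if the metric embeds in a line or a circle,}\\[2pt] \binom Nk-\beta&\text{otherwise,}\end{cases}
$$
with an explicit $\beta\in\{0,1,2\}$ (Theorem 6). Ten servers on a path with 30 sites need 201 landmarks. If one endpoint is reattached to form a fork, they need all 30,045,015.
- **Stable and efficient reconstruction.** On lines and circles, one minimum-cost flow per round gives $\mathrm{ALG}-\mathrm{OPT}\le4k(k+1)\sum_t\delta_t$, with no covering term (Theorem 4). For smaller budgets on the unit line and fixed $k$, the minimax excess is $\Theta(TN/m)$, where covering gives only $O(TN/m^{1/k})$ (Corollary 5).
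- **Lower bounds on cost.** On every other metric, fewer than $\binom{N-3}{k-1}$ landmarks force linear excess (Theorem 10). On some metrics with $O(k)$ sites, $2^{\Omega(k)}$ landmarks leave competitive ratio $\Omega(\log^2k)$, even for ordinary requests (Theorem 11).
- **Polynomial dimension on every metric.** Replacing landmark values by other features of the value function always gives predictions of polynomial dimension (Theorem 12).

## 2 Problem Setup

**Servers and tasks.** Let $(X,d)$ be a metric on $N$ sites, and let $2\le k\le N-2$. The state space $M$ consists of the $n=\binom Nk$ subsets of size $k$, called *configurations*. It carries the minimum matching distance, also written $d$, and has diameter $D$. We write $C-x+y$ for $(C\setminus\{x\})\cup\{y\}$.

A function on $M$ is *separable* if $c(C)=\sum_{x\in C}c(x)$ for real site weights. A *task* is a nonnegative separable function. One example is a *request* at $x$ with penalty $\pi$, namely $\pi\mathbf 1[x\notin C]$. We call it *ordinary* if $\pi>2D$. Paying such a penalty is never optimal, so ordinary requests give the usual $k$-server problem.

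The initial state $s_0$ and horizon $T$ are known. In round $t$ a policy sees $c_t$, chooses $s_t$, and pays $d(s_{t-1},s_t)+c_t(s_t)$.

**Canonical dual values.** Put
$$
(B_cf)(C)=\min_{C'}\{d(C,C')+c(C')+f(C')\},\qquad w_T=0,\qquad w_{t-1}=B_{c_t}w_t .
$$
Let $\mathcal W$ be the set of all functions $w_t$ arising in episodes of any length. They are 1-Lipschitz. The *Bellman gap* of round $t$ is its cost plus $w_t(s_t)-w_{t-1}(s_{t-1})$. The gaps are nonnegative and sum to $\mathrm{ALG}-\mathrm{OPT}$.

Given estimates $\widehat w_t$ with $\widehat w_T=0$, the *value-greedy* policy minimizes $d(s_{t-1},C)+c_t(C)+\widehat w_t(C)$. Write $\|f\|_{\rm sp}=\max f-\min f$. Comparing each action with a Bellman-optimal one gives (Li et al., 2026)
$$
\mathrm{ALG}-\mathrm{OPT}\le\sum_{t<T}\|\widehat w_t-w_t\|_{\rm sp}.\tag{1}
$$

**Landmarks and predictions.** A nonempty set $L\subseteq M$ is fixed before the episode. Before acting in round $t<T$, the policy receives $v_t\in\mathbb R^L$, with error $\delta_t=\frac12\|v_t-w_t|_L\|_{\rm sp}$. Our lower bounds supply the exact absolute values $v_t=w_t|_L$, round by round.

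Call $L$ *lossless* if $w\mapsto w|_L$ is injective on $\mathcal W$. Appendix A proves that this has the intended meaning.

**Proposition 1.** *A set $L$ is lossless if and only if some policy with exact values on $L$ attains $\mathrm{OPT}$ on every episode.*

**The skeleton.** Let $G$ be the graph on $X$ in which $xy$ is an edge when no third site $z$ satisfies $d(x,z)+d(z,y)=d(x,y)$. Then $d$ is the weighted shortest-path metric of $G$. Call $X$ *circular* if $G$ is a path or a cycle. Equivalently, $X$ embeds isometrically in a line or in a circle with arc length. Otherwise $G$ has a vertex of degree at least three.

A *slide* moves one server along an edge of $G$ to an empty site. Suppose $x\in C$ and $y\notin C$, and fix a path from $x$ to $y$. We can reach $C-x+y$ by sliding forward once along each edge of the path. Move the last server on the path to $y$, and repeat with the site it vacated.

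Some optimal matching between $C$ and $C'$ fixes $C\cap C'$. Hence $d(C,C')$ is the least total length of slides from $C$ to $C'$. For an edge $xy$, define the *gate*
$$
(\Gamma^\theta_{xy}f)(C)=\begin{cases}\min\{f(C),\ \theta+f(C-x+y)\}&x\in C,\ y\notin C,\\ f(C)&\text{otherwise.}\end{cases}
$$
By the Bellman–Ford algorithm, $B_cf$ is obtained from $f+c$ by finitely many gates.

## 3 Lossless Landmarks on Lines and Circles

**Values as determinants.** Consider finite sums $\sum_i a_iz^{\alpha_i}$ with real coefficients and exponents. The *leading term* of a nonzero sum is the term of least exponent, and $\operatorname{val}$ denotes that exponent. For a $k\times N$ matrix $V$ of such sums, let $V_C$ be the minor on the columns $C$. Call $f:M\to\mathbb R$ *determinantal* if $f(C)=\operatorname{val}V_C$ for some $V$ and all $C$.

When $X$ is circular, number its sites $1,\dots,N$ along $G$. The first assertion below adapts the representation of work functions by Coester, Koutsoupias and Zbysiński (2026). The second uses the geometry to control signs.

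**Lemma 2 (Determinants and signs).** *Every function obtained from $0$ by gates and separable additions is determinantal. This includes every $w\in\mathcal W$. If $X$ is circular, each such function $f$ satisfies*
$$
f(S_{13})+f(S_{24})=\min\{f(S_{12})+f(S_{34}),\ f(S_{14})+f(S_{23})\}.\tag{2}
$$
*Here $x_1<x_2<x_3<x_4$ are any sites outside a $(k-2)$-set $S$, and $S_{ij}=S+x_i+x_j$.*

*Proof.* A real Vandermonde matrix with positive maximal minors represents $0$. To add a separable function $c$, multiply each column $x$ by $z^{c(x)}$.

To apply $\Gamma^\theta_{xy}$, add $\gamma z^\theta$ times column $y$ to column $x$. This changes $V_C$ only when $x\in C$ and $y\notin C$. In that case it becomes
$$
V_C+(-1)^e\gamma z^\theta V_{C-x+y},
$$
where $e$ counts the elements of $C$ strictly between $x$ and $y$. All but finitely many real $\gamma\ne0$ avoid cancellation of leading terms for every $C$.

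In the circular case, $e=0$ for consecutive sites and $e=k-1$ for the edge $\{1,N\}$. Since $e$ does not depend on $C$, we may take $\gamma=(-1)^e$. All maximal minors then keep positive leading coefficients. Taking valuations in the Plücker identity
$$
V_{S_{13}}V_{S_{24}}=V_{S_{12}}V_{S_{34}}+V_{S_{14}}V_{S_{23}}
$$
gives (2). ∎

**Reconstructing from landmarks.** Let $h=N-k$. For $0\le i\le k$ and $0\le j\le h$, set
$$
\ell_{ij}=\{1,\dots,k-i\}\cup\{k-i+j+1,\dots,k+j\}.
$$
This configuration is obtained from $[k]=\{1,\dots,k\}$ by shifting its last $i$ servers $j$ sites to the right. Since $\ell_{i0}=\ell_{0j}=[k]$, these configurations form a set $L^\star$ of size $kh+1$.

Given $v\in\mathbb R^{L^\star}$, weight the vertices of the grid $[k]\times[h]$ by
$$
\omega_{ij}=v(\ell_{ij})-v(\ell_{i-1,j})-v(\ell_{i,j-1})+v(\ell_{i-1,j-1}).
$$
Its arcs are $(i,j)\to(i+1,j)$ and $(i,j)\to(i,j-1)$. For a configuration $C$, put
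$$
I(C)=\{i\in[k]:k+1-i\notin C\},\qquad J(C)=\{j\in[h]:k+j\in C\}.
$$
These sets have equal size. A *$C$-family* is a collection of vertex-disjoint paths joining $\{(1,j):j\in J(C)\}$ to $\{(i,1):i\in I(C)\}$. Planarity forces the endpoints to be paired in increasing order. Nested L-shaped paths show that a family exists. Define
$$
F_v(C)=v([k])+\min_{C\text{-families }\Pi}\ \sum_{(i,j)\in\Pi}\omega_{ij}.\tag{3}
$$

That solutions of (2) are freely determined by their values on $L^\star$, through path formulas of this kind, is known (Danilov et al., 2007; see also Speyer and Williams, 2005). We include a proof in the form we need.

**Lemma 3 (Landmark reconstruction).** *The function $F_v$ is the unique solution of (2) that agrees with $v$ on $L^\star$. Moreover,*
$$
\|F_v-F_{v'}\|_{\rm sp}\le2k(k+1)\|v-v'\|_{\rm sp}.
$$

*Proof.* *Interpolation.* An $\ell_{ij}$-family joins $(1,j-a)$ to $(i-a,1)$ for $0\le a<\min(i,j)$. It lies in $[i]\times[j]$ and has $\sum_a(i+j-2a-1)=ij$ vertices. It therefore fills this rectangle, and its weight telescopes to $v(\ell_{ij})-v([k])$.

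*The relation.* Let $\Lambda_{ij}$ be the sum of $z^{\text{weight}}$ over paths from $(1,j)$ to $(i,1)$. By Lindström's lemma (1973), the minor $\det\Lambda_{I(C),J(C)}$ is the corresponding sum over $C$-families. Let $V$ have the identity in its first $k$ columns and the entry $(-1)^{i-1}\Lambda_{ij}$ in position $(k+1-i,k+j)$. Expanding along the identity columns gives $V_C=\det\Lambda_{I(C),J(C)}$. These minors have positive coefficients, so (2) follows as in Lemma 2.

*Uniqueness.* For $C\ne[k]$, let $x_1$ be its first empty site, $x_2$ the next occupied site, and $x_4$ the last occupied site. Call $x_4-x_2$ its width, and give $[k]$ width $-1$. If $C\notin L^\star$, there is an empty site $x_3$ between $x_2$ and $x_4$. With $S=C-x_2-x_4$, relation (2) expresses $f(C)=f(S_{24})$ through five configurations of smaller width. Induction on the width proves uniqueness.

*Stability.* A path ending in row $i$ consists of $i$ row segments, so a family has at most $k(k+1)/2$ of them. The weight of a segment telescopes to two landmark values minus two others. Replacing $v$ by $v'$ changes it by at most $2\|v-v'\|_{\rm sp}$. The minimum in (3) thus changes by at most $k(k+1)\|v-v'\|_{\rm sp}$ in either direction. ∎

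**Theorem 4 (Lossless value prediction).** *Let $X$ be circular. For arbitrary predictions on the $k(N-k)+1$ landmarks $L^\star$, the value-greedy policy with $\widehat w_t=F_{v_t}$ satisfies*
$$
\mathrm{ALG}\le\mathrm{OPT}+4k(k+1)\sum_{t<T}\delta_t .
$$
*Each action is computed by one minimum-cost flow on $O(kN)$ vertices.*

*Proof.* Lemmas 2 and 3 give $F_{w_t|_{L^\star}}=w_t$ and $\|F_{v_t}-w_t\|_{\rm sp}\le4k(k+1)\delta_t$. Now apply (1).

For the computation, build the following network.

- Join the sites by uncapacitated arcs of cost $d$.
- Add the grid, with vertex capacities one and vertex costs $\omega$.
- Add arcs $k+j\to(1,j)$ of cost $c_t(k+j)$ and $(i,1)\to k+1-i$ of cost $-c_t(k+1-i)$.
- Give the sites net supplies $\mathbf 1_{s_{t-1}}-\mathbf 1_{[k]}$.

The grid part of an integral flow is a $C$-family for some $C$. The remaining flow transports $s_{t-1}$ to $C$. For a given $C$, the least total cost is $d(s_{t-1},C)+c_t(C)+F_{v_t}(C)$, up to a constant independent of $C$. ∎

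**Interpretation.** The set $L^\star$ depends on neither the edge lengths nor the data. The benchmark of Li et al. (2026) has $N=10$ and $k=3,4,5,6$. With exact values at $24,42,50,42$ learned landmarks, they report mean cost ratios between $1.0005$ and $1.0854$. Theorem 4 attains ratio exactly $1$ on every input with exact values at $22,25,26,25$ landmarks.

The same flow evaluates $B_cF_v$ at any landmark. The backward recursion can therefore be run on $L^\star$ alone, producing all training labels of an episode in $T\cdot\mathrm{poly}(N)$ operations.

Applying the reconstruction to a subset of the sites handles smaller budgets (Appendix A).

**Corollary 5 (Sparse landmarks).** *On the unit line, let $s_0=[k]$, $T\ge4$ and $1\le m\le(N-k)/16$. The minimax expected excess with exact values at $m$ fixed landmarks is $O(k^3TN/m)$ and $\Omega(T(N-k)/m)$.*

## 4 Lower Bounds and the Dichotomy

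Call an edge of $G$ *mixed* in a configuration if exactly one endpoint is occupied. Let $\beta$ count the configurations in which every edge is mixed. Such a configuration is a color class of the connected bipartite graph $G$, so $\beta\le2$.

**Theorem 6 (Landmark dichotomy).** *The smallest lossless landmark set has size $k(N-k)+1$ if $X$ is circular, and size $\binom Nk-\beta$ otherwise. The same holds if every task is a single request with a penalty.*

**Proof idea.** A configuration must be a landmark if two value functions differ there and nowhere else. We construct such pairs by using tasks to control which slides are worth making. A vertex of degree three leaves room for two registers, against which all other sites can be checked in turn. The registers preserve one bit of the initial configuration only if every check agrees with a prescribed pattern.

**Programs.** A *program* is a finite list of instructions of two kinds:

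- An *offer* $x\to y$ at price $\theta\ge0$ permits that slide, if it is possible.
- A *charge* costs a nonnegative amount if a specified site has a specified occupancy.

No other moves are allowed. The *value* $u(C)$ is the least cost of a run from $C$. Prepending an offer applies a gate to $u$, and prepending a charge adds a separable function.

We also use *requirements*, which are infinite charges. In our programs every start has a run of finite cost. The requirements can therefore be replaced by large finite charges without changing the value, and we always make this replacement. A *mixing block* offers every edge in both directions, $n$ times over.

Fix $\eta>0$ such that $N\eta$ is at most every positive distance in $X$ and every positive quantity $d(x,z)+d(z,y)-d(x,y)$.

**Lemma 7 (Simulation).** *Let a program have value $u$. Suppose $U$ bounds its offer prices and the spans of the values of all its suffixes. Put $\varepsilon=\eta/(2U+2)$. Then $K+\varepsilon u\in\mathcal W$ for every $K\ge K_0$, where $K_0$ depends only on $X$, $k$ and the length of the program.*

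*Proof.* Work backward, ignoring additive constants. Let $u$ now denote the value of the suffix already simulated. The operator $B_0$ fixes every function of span at most $\eta$. A charge $q$ is therefore simulated by the task $\varepsilon q$.

Consider an offer $x\to y$ at price $\theta$. We first find site weights $p$ such that $d_p(a,b)=d(a,b)-p(a)+p(b)$ satisfies
$$
d_p(x,y)=\varepsilon\theta,\qquad d_p(a,b)\ge\eta\quad\text{for all other ordered pairs }a\ne b.\tag{4}
$$
Give the arc $(x,y)$ length $d(x,y)$ and every other arc $(a,b)$ length $d(a,b)-\eta$. Let $p(a)$ be the distance from $a$ to $y$ under these lengths. Since $xy$ is an edge of $G$, the choice of $\eta$ makes the direct arc a shortest path from $x$. This gives (4) for $\theta=0$. Multiplying $p$ by $1-\varepsilon\theta/d(x,y)$ gives it in general.

The quantity $d(C,C')-p(C)+p(C')$ is a sum of $d_p$ over a matching from $C\setminus C'$ to $C'\setminus C$. It is zero for staying, $\varepsilon\theta$ for the offered slide, and at least $\eta$ for any other move. Since $\varepsilon\|u\|_{\rm sp}\le\eta/2$,
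$$
B_0(p+\varepsilon u)=p+\varepsilon\Gamma^\theta_{xy}u.\tag{5}
$$
Hence $B_{-p}B_p(\varepsilon u)=\varepsilon\Gamma^\theta_{xy}u$, so the tasks $-p,p$ simulate the offer. The second is nonnegative, and adding $k\operatorname{diam}(X)$ makes the first nonnegative. A final constant task adjusts $K$. ∎

Call $A\in M$ *exposed* if $u$ and $u+\mathbf 1_{\{A\}}$ are both program values for some $u$. By Lemma 7, every lossless set contains every exposed configuration.

**Lemma 8 (Isolation).** *Let $o$ have distinct neighbors $r_1,r_2,r_3$ in $G$. Let $S\subseteq X\setminus\{r_1,r_2\}$ have size $k-1$. There is a program whose value $u_0$ vanishes at $S+r_1$ and $S+r_2$ and has the following property. For each $\sigma\in\{1,2\}$, appending one charge changes its value to $u_0+\mathbf 1_{\{S+r_\sigma\}}$.*

*Proof.* At a given point of a program, call a site *settled* if it has the same occupancy in all runs that meet the requirements so far. Two distinguished sites, initially $r_1$ and $r_2$, serve as registers 1 and 2. We use three subroutines, in which all offers are free.

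*Transfer from $x$ to $y$.* Take a path from $x$ to $y$ whose interior is settled. Offer its edges in the forward direction $N$ times over. Then require the interior to have its previous occupancy. The net effect is either nothing or $C\mapsto C-x+y$. By the sliding argument of Section 2, the latter is available whenever $x\in C$ and $y\notin C$.

*Scan $x$.* If $x\in S$, offer a transfer from each register to $x$, and require $x$ to be occupied. If $x\notin S$, offer a transfer from $x$ to each register, and require $x$ to be empty. Afterward $x$ is settled.

*Relocate a register from $r$ to a settled site $r'$.* If $r'$ is empty, offer a transfer from $r$ to $r'$ and require $r$ to be empty. If $r'$ is occupied, offer a transfer from $r'$ to $r$ and require $r$ to be occupied. In both cases the two occupancies are exchanged, and $r$ becomes settled.

Take a spanning tree of $G$ that contains $or_1,or_2,or_3$, and root it at $o$. Let $X_1$ and $X_2$ be the subtrees at $r_1$ and $r_2$. Always scanning parents before children, proceed as follows.

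1. Scan all sites outside $X_1\cup X_2$, starting with $o$.
2. Relocate register 1 from $r_1$ to $r_3$. Scan $X_1\setminus\{r_1\}$.
3. Relocate register 2 from $r_2$ to $r_1$. Scan $X_2\setminus\{r_2\}$.

Every tree path needed here has a settled interior. Every site other than $r_1,r_2$ is scanned once and is untouched before its scan.

Call an initial configuration *feasible* if some run from it meets all requirements. A site that agrees with $S$ leaves the registers unchanged. A surplus server enters an empty register of the run's choice. A missing server is supplied by an occupied register of the run's choice. Feasibility thus means exactly that the number of servers in the registers stays in $\{0,1,2\}$. Its final value is $k-|S|=1$. We obtain three facts.

**(a)** The configuration $S+r_\sigma$ is feasible, and the remaining server must finish in register $\sigma$.

**(b)** From any feasible configuration other than $S+r_1$ and $S+r_2$, the remaining server can finish in either register. Indeed, the register count changes at some scan. Its last change is from $0$ or $2$ to $1$, and the run then chooses which register is left occupied.

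**(c)** Every configuration one slide away from $S+r_\sigma$ is feasible. Its register count follows one of the patterns $(1)$, $(0,1)$, $(2,1)$, $(1,0,1)$ or $(1,2,1)$.

Now prepend a mixing block with all prices equal to one. The resulting value $u_0(C)$ is the number of slides from $C$ to a nearest feasible configuration. Append a unit charge for register $\sigma$ being occupied. By (a) and (b), this charge is unavoidable only when the chosen feasible configuration is $S+r_\sigma$.

By (c), that configuration is never a nearest feasible one to any $C\ne S+r_\sigma$, since its predecessor on a shortest route is feasible. The values at all such $C$ are unchanged. At $S+r_\sigma$ the value rises from $0$ to $1$. ∎

**Lemma 9 (Propagation).** *Suppose the edge $xy$ is mixed in $A$ and the edge $yz$ is not. If $A\triangle\{x,y\}$ is exposed, then so is $A$.*

*Proof.* A *comparator* $a\to b$ is a free offer followed by a large charge for $b$ being empty. An optimal run makes the slide whenever it can. Let $\phi:M\to M$ be the resulting map. Prepending the same sufficiently large comparator to two programs replaces the difference $g$ of their values by $g\circ\phi$.

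Suppose $A$ has occupancies $100$ on $(x,y,z)$. Prepend the comparators $y\to z$ and $x\to y$, to be run in this order. The second has output $010$ only on inputs $100$ and $010$. The first never outputs $010$, and it outputs $100$ only on input $100$. So $A$ is the unique preimage of $A\triangle\{x,y\}$.

For occupancies $011$, use $z\to y$ followed by $y\to x$, and exchange the roles of $0$ and $1$. ∎

**Proof of Theorem 6.** *The non-circular case.* Fix a vertex $o$ of degree at least three. By Lemma 8, a configuration is exposed whenever $o$ has both an occupied and an empty neighbor.

Let $A$ be any other configuration with an unmixed edge. All edges at $o$ have the same type, mixed or unmixed. Both types occur in $G$, since $G$ is connected and $0<k<N$.

Choose an edge $y_jy_{j+1}$ of the other type whose endpoint $y_j$ is as few edges from $o$ as possible. Let $o=y_0,\dots,y_j$ be a path with the fewest edges, so $j\ge1$. Exactly one of $y_{j-1}y_j$ and $y_jy_{j+1}$ is mixed. Exchange the occupancies of its endpoints. By Lemma 9, it suffices to expose the new configuration. We induct on $j$.

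- Suppose the edges at $o$ are unmixed. The exchange is across $y_jy_{j+1}$. If $j=1$, then $y_2$ is not a neighbor of $o$, since its occupancy differs from that of $y_1$. Exactly one neighbor of $o$ changes, and we are done. If $j\ge2$, the edges at $o$ are unchanged and $y_{j-1}y_j$ becomes mixed.
- Suppose the edges at $o$ are mixed. The exchange is across $y_{j-1}y_j$. If $j\le2$, exactly one neighbor of $o$ changes, and we are done. If $j\ge3$, the edges at $o$ are unchanged and $y_{j-2}y_{j-1}$ becomes unmixed.

Thus all $\binom Nk-\beta$ configurations with an unmixed edge are exposed. Appendix B shows that they determine the remaining $\beta$ values.

*The circular case.* The set $L^\star$ is lossless by Lemmas 2 and 3. For the lower bound, consider a program with sweeps $a=1,\dots,k$. For $j=h,\dots,1$, sweep $a$ offers $a+j\to a+j-1$ at a price $\theta_{aj}\in(k-a,k-a+1)$. At the end, require the configuration $[k]$.

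Let $C_{(a)}$ be the $a$th smallest site of $C$. Its server must slide left to $a$. It must do so by sweep $a$, because later sweeps offer no slide into $a$. Each of its slides is cheaper in sweep $a$ than in any earlier sweep, and moving every server in its own sweep is feasible. Therefore
$$
u(C)=\sum_{a=1}^k\sum_{j=1}^h\theta_{aj}\mathbf 1[C_{(a)}\ge a+j].
$$
At $\ell_{ij'}$, the indicator indexed by $(a,j)$ equals $\mathbf 1[a>k-i,\ j\le j']$. By triangularity, these $kh$ indicators and the constant function are linearly independent.

Lemma 7 applies with the same $\varepsilon$ and $K_0$ to all these prices. So $\mathcal W$ contains an open subset of a linear space of dimension $kh+1$. Restriction to fewer than $kh+1$ coordinates cannot be injective on that set.

Appendix B shows that single requests suffice in Lemma 7, which gives the last assertion. ∎

**The cost of missing landmarks.** Theorem 6 concerns exact optimality. Li et al. (2026) show that absolute values can keep the excess bounded even when one value is missing. The next results limit such weaker guarantees. They are proved in Appendices C and D.

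**Theorem 10 (Linear excess).** *Let $X$ be non-circular. There are $\gamma,T_0>0$, depending only on $X$ and $k$, with the following property. For every $T$ and every randomized policy with fewer than $\binom{N-3}{k-1}$ fixed landmarks, some oblivious episode of length $T$ has*
$$
\mathbb E[\mathrm{ALG}]-\mathrm{OPT}\ge\gamma\lfloor T/T_0\rfloor .
$$

**Theorem 11 (Ordinary requests).** *For every even $k$ there is a metric on $5k/2+1$ sites on which every randomized policy with at most $2^{k/2-1}$ fixed landmarks has competitive ratio $\Omega(\log^2k)$ for ordinary requests.*

## 5 Compression Beyond Landmarks

A landmark reads one coordinate of the value function, and Section 4 exploits this restriction. Other features give polynomial dimension on every metric.

**Theorem 12 (Polynomial prediction dimension).**

1. *There are $2k(N-k)+2$ probability distributions on $M$, depending only on $N$ and $k$, such that on every metric each $w\in\mathcal W$ is determined by its means under them.*
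2. *Fix $X$ and $0<\varepsilon\le D$, and put $P=kN\log(nD/\varepsilon)$. There is a map $\Phi:\mathbb R^M\to\mathbb R^{O(P^2)}$ with $\|\Phi(f)-\Phi(f')\|_\infty\le\frac12\|f-f'\|_{\rm sp}$. There is also a policy that, given any predictions $v_t$ of $\Phi(w_t)$, satisfies*
$$
\mathrm{ALG}-\mathrm{OPT}\le O(P)\sum_{t<T}\bigl(\varepsilon+\|v_t-\Phi(w_t)\|_\infty\bigr).
$$

The Lipschitz condition makes each feature as stable as a landmark value. Since $\log n\le k\log N$, the dimension is polynomial in $N$ and $\log(D/\varepsilon)$.

*Proof.* For the first part we use the dimension argument of Bieri and Groves (1984). Put $m_0=k(N-k)+1$. The maximal minors of a generic $k\times N$ matrix generate a field of transcendence degree $m_0$. Any $m_0+1$ of them therefore satisfy a fixed nonzero polynomial identity over $\mathbb Q$.

Evaluate this identity at a matrix representing $w$. Two distinct monomials must have equal valuation. Hence the corresponding $m_0+1$ values of $w$ satisfy one of finitely many nontrivial homogeneous linear equations. Choosing one equation for every set of $m_0+1$ coordinates defines a subspace of dimension at most $m_0$.

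Differences of value functions thus lie in finitely many subspaces of dimension at most $2m_0$, independent of the metric. A generic positive $2m_0\times n$ matrix is injective on each of them. Normalize its rows to sum to one.

For the second part, let $\rho(f,f')=\frac12\|f-f'\|_{\rm sp}$. We first construct a $3\varepsilon$-net of $(\mathcal W,\rho)$ with $2^{O(P)}$ elements. Shift $w$ to have minimum zero, and represent it by a matrix $V$. For a sufficiently small real $z>0$, every $\log_z|V_C(z)|$ is within $\varepsilon$ of $w(C)\in[0,D]$. With $\zeta=z^{2\varepsilon}$, the signs of
$$
V_C(z)^2-\zeta^j,\qquad C\in M,\quad0\le j\le\lceil D/\varepsilon\rceil,
$$
locate each of these logarithms in an interval of length $\varepsilon$. Two value functions with the same signs are within distance $3\varepsilon$.

These expressions are $O(nD/\varepsilon)$ polynomials of degree $O(k+D/\varepsilon)$ in $kN+1$ real variables, namely the entries of $V(z)$ and $\zeta$. A family of $s$ polynomials of degree at most $q$ in $r$ variables has $(O(sq))^r$ sign patterns (Warren, 1968; Matoušek, 2002, §6.2). One representative per pattern gives the net $\mathcal N$.

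Every metric on $s$ points has $O(\log^2s)$ nonempty subsets such that the vector of distances to them embeds it in $\ell_\infty$ with contraction $O(\log s)$ (Bourgain, 1985; Matoušek, 2002, §15.7). Take such subsets of $\mathcal N$, and let $\Phi(f)$ list the $\rho$-distances from $f$ to them.

The policy chooses $\widehat w_t\in\mathcal N$ minimizing $\|\Phi(\widehat w_t)-v_t\|_\infty$ and acts greedily. Let $w'\in\mathcal N$ be within $3\varepsilon$ of $w_t$. Then
$$
\|\Phi(\widehat w_t)-\Phi(w')\|_\infty\le2\|v_t-\Phi(w_t)\|_\infty+6\varepsilon .
$$
So $\rho(\widehat w_t,w_t)$ is at most $O(P)$ times the right-hand side. Apply (1). ∎

## 6 Related Work

**Value Predictions and Their Compression.** The value-greedy policy with dual predictions is due to Coester, Tudose and Turoczy (2026). The landmark model, the bound (1), and the method of repeating a hidden choice to accumulate Bellman gaps come from Li et al. (2026). Their guarantees apply to arbitrary MTS and use only Lipschitz continuity. Im et al. (2022) and Sadek and Eliáš (2024) reduce the number of event or action predictions.

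**Algebraic Structure of Work Functions.** The quasiconvexity of Koutsoupias and Papadimitriou (1995) makes work functions valuated matroids in the sense of Dress and Wenzel (1992). Coester, Koutsoupias and Zbysiński (2026) represent them by determinants to prove the $k$-server conjecture. We use this representation to study which values determine the others.

**Tropical Plücker Functions.** Determinantal functions are points of the tropical Grassmannian (Speyer and Sturmfels, 2004). Speyer and Williams (2005) parametrize its positive part. Danilov et al. (2007) give the basis $L^\star$ and a flow formula for solutions of (2). Our contributions are the connection to server values on lines and circles, the converse for all other metrics, and the online guarantees.

## 7 Conclusion

For $k$ servers with penalized requests, lossless landmark compression has two regimes. Lines and circles need $k(N-k)+1$ values, which can be decoded stably and efficiently. Every other metric needs essentially the full table, although other encodings of polynomial dimension exist.

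Two questions remain open. The decoders of Theorem 12 are not known to be efficient. Also, the lower bounds in Theorem 6 use small penalties. For ordinary requests alone, our upper bounds apply and Theorem 11 gives an exponential lower bound on particular metrics, but we have no exact classification.

## A Losslessness and Sparse Landmarks

**Proof of Proposition 1.** If $L$ is lossless, recover $w_t$ and act greedily.

Otherwise, take distinct $f,f'\in\mathcal W$ that agree on $L$. They are the initial values of two episodes, which we pad with zero tasks to equal length. Their difference is nonconstant. Hence some $A$ and $A'=A-x+y$ satisfy $f(A)-f(A')<f'(A)-f'(A')$.

Prepend the same task $c$ to both episodes. It imposes a large cost for each empty site of $A\cap A'$ and each occupied site outside $A\cup A'$. Choose its weights at $x,y$ so that
$$
f(A)-f(A')<d(s_0,A')+c(A')-d(s_0,A)-c(A)<f'(A)-f'(A').
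$$
The unique optimal first action is $A$ in one episode and $A'$ in the other. The first-round observations coincide, so no policy is optimal on both. ∎

**Proof of Corollary 5.** Choose $N'=k+\lfloor(m-1)/k\rfloor\ge m/k$ evenly spaced sites. The restriction of $w_t$ to configurations on these sites satisfies (2). By the uniqueness argument of Lemma 3, it is determined by $k(N'-k)+1\le m$ landmarks.

Every site has $k$ chosen sites within distance $O(kN/N')$. The recovered configurations thus have covering radius $r=O(k^2N/N')$. Lipschitz extension from them gives excess at most $2(T-1)r$ (Li et al., 2026, §3).

For the lower bound, take a one-server instance $(c_t)$ on $\{k,\dots,N\}$, starting at $k$, with values $w'_t$. Use the tasks
$$
H_t\,\bigl|[k-1]\setminus C\bigr|+\sum_{x\in C,\ x\ge k}c_t(x),\qquad H_t=2D+1+\max c_t .
$$
Every Bellman-optimal action contains $[k-1]$. For $t<T$, it follows that
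$$
w_t(C)=\sum_{a<k}(C_{(a)}-a)+w'_t(C_{(k)}).
$$
Following the rightmost server turns a policy with $m$ landmarks into a one-server policy with at most $m$ landmarks. Its cost is no larger, and the optima agree. Li et al. (2026, §4) prove that, on a unit line of length $N-k\ge16m$ with $T\ge4$, every such policy has worst-case expected excess $\Omega(T(N-k)/m)$. ∎

## B Completing the Dichotomy

**Color classes are redundant.** Suppose every edge is mixed in $A$. Let $f$ be represented by $V$. For distinct $x,x'\in A$ and distinct $y,y'\notin A$, put $A''=A-x-x'+y+y'$ and
$$
\begin{aligned}
\Sigma_0&=f(A)+f(A''),\\
\Sigma_1&=f(A-x+y)+f(A-x'+y'),\\
\Sigma_2&=f(A-x+y')+f(A-x'+y).
\end{aligned}
$$
Let $q_{xy}$ be the determinant $V_A$ with column $x$ replaced in place by column $y$. The Plücker identity reads
$$
\pm V_AV_{A''}=q_{xy}q_{x'y'}-q_{xy'}q_{x'y}.
$$
Thus $\Sigma_0\ge\min(\Sigma_1,\Sigma_2)$. The inequality is strict exactly when the two products have the same leading term, in which case $\Sigma_1=\Sigma_2$.

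Call $f$ *degenerate* if the inequality is strict for all $x,x',y,y'$. Equivalently, the matrix of leading terms of $(q_{xy})$ has rank one. We claim that no $w\in\mathcal W$ is degenerate. The zero function is not degenerate, and separable additions shift the three sums equally.

Every gate acts on an edge between some $x\in A$ and $y\notin A$, in one of the two directions. For this pair and any $x',y'$, it leaves $\Sigma_2$ unchanged and does not increase $\Sigma_0$. If its output is degenerate, then its input has $\Sigma_0>\Sigma_2$ for all $x',y'$. In the input's matrix of leading terms, all $2\times2$ minors through the nonzero entry $(x,y)$ then vanish. That matrix has rank one, so the input is degenerate too. The claim follows.

Consequently every $w\in\mathcal W$ satisfies
$$
w(A)=\max_{x,x',y,y'}\{\min(\Sigma_1,\Sigma_2)-w(A'')\}.
$$
This formula uses only configurations one or two exchanges from $A$. If $X$ is non-circular and $\beta=2$, a vertex of degree three forces $k\ge3$. The two color classes are then at least three exchanges apart, so both can be omitted.

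**Single requests suffice.** Up to a constant, a request lowers one site weight by its penalty. A small multiple of any separable function is therefore, up to a constant, a sum of $N$ small requests, one per site. Replace each task in Lemma 7 by many such batches.

For a charge, sufficiently fine batches keep all intermediate spans at most $\eta$. The operator $B_0$ fixes these functions.

For an offer $x\to y$, order each batch so that the backward recursion treats $x$ before $y$. Lowering the weight of $x$ increases $d_p(x,y)$. Every intermediate weight vector $p'$ thus has $d_{p'}(x,y)\ge\varepsilon\theta$, with equality at $p'=p$. Fine batches also keep $d_{p'}\ge\eta/2$ on all other pairs, which suffices for (5).

Each request therefore applies a gate $x\to y$ of price at least $\theta$, and one applies price exactly $\theta$. These gates do not increase the span, and they compose to $\Gamma^\theta_{xy}$. The accumulated constant is bounded in terms of $X$, $k$ and the program length. Further batches with equal small penalties raise it to any larger $K$.

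## C Proof of Theorem 10

Fix $o,r_1,r_2,r_3$ as in Lemma 8. Choose a $(k-1)$-set $S\subseteq X\setminus\{o,r_1,r_2\}$ uniformly at random. The triples
$$
\mathcal T_S=\{S+r_1,\ S+o,\ S+r_2\}
$$
are pairwise disjoint. So $L$ misses $\mathcal T_S$ with probability at least $1/\binom{N-3}{k-1}$. Condition on this event.

For a fair $\sigma\in\{1,2\}$, define a gadget as follows.

1. Run a free mixing block.
2. Offer $r_2\to o$ and then $o\to r_1$ for free.
3. Charge one for each empty site of $S+r_1$.
4. Offer $r_1\to o$ and then $o\to r_2$ for free. Charge one if $o$ is occupied.
5. Run the program of Lemma 8 with value $u_\sigma=u_0+\mathbf 1_{\{S+r_\sigma\}}$.

Only the last instruction depends on $\sigma$. Before step 5, the two possible value functions differ only on $\mathcal T_S$. The offers in steps 2–4 neither enter nor leave this triple, so the same holds throughout those steps.

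Before step 2, both functions vanish on $\mathcal T_S$, and hence they agree everywhere. Before step 1, both are identically zero. When gadgets are concatenated, the program values inside one gadget are thus independent of all the others.

Concatenate gadgets with independent choices of $\sigma$, and simulate them by Lemma 7. We can use one $\varepsilon$ and one bound $T_0$ on the rounds per gadget, independent of $S$ and $T$. The weights and constants added by the simulation do not depend on the hidden choices. Through step 4 of a gadget, the policy's observations are therefore independent of its $\sigma$.

Consider the rounds of steps 1–4. By (4), a move that was not offered has Bellman gap at least $\eta-\varepsilon U\ge\varepsilon$. If the policy makes no such move, its gaps sum to $\varepsilon$ times the charges paid plus $\varepsilon u_\sigma(C)$, where $C$ is its configuration after step 4. If it also pays no charge, then $C$ is $S+r_1$ or $S+r_2$. In that case $u_\sigma(C)=1$ with probability $1/2$.

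Each gadget therefore contributes expected excess at least $\varepsilon/2$. Use $\lfloor T/T_0\rfloor$ gadgets and pad with zero tasks. Averaging over inputs gives the theorem with $\gamma=\varepsilon/\bigl(2\binom{N-3}{k-1}\bigr)$. ∎

## D Proof of Theorem 11

**The metric.** Put $q=k/2$. Bubeck et al. (2023) construct a $(q+1)$-point metric $Y$ on which the randomized $q$-server ratio is $\Omega(\log^2q)$. Scaling and rounding up make its distances integers, at the loss of a constant factor.

Fix a $q$-set $Y_0\subset Y$. By compactness and the minimax theorem, there is a distribution $\mathcal D$ on request sequences of one finite length with the following properties. Every online algorithm, from every start, has expected cost at least $\mu$. The expected offline cost, starting and ending at $Y_0$, is at most $\nu$. The ratio $\mu/\nu$ is $\Omega(\log^2q)$.

Take a large integer $b$ and put $R=\lceil b\mu\rceil$. Add a set $Q$ of $4q$ sites, at distance $R$ from all of $Y$ and $2R$ from each other. Choose a uniformly random $q$-set $J\subset Q$. A landmark contains $J$ with probability at most $\binom{2q}q/\binom{4q}q\le2^{-q}$. With probability at least $1/2$, no landmark contains it. Condition on this event.

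**The input.** Let $Z=Y_0\cup J$. A phase consists of a *block* of $b$ independent samples from $\mathcal D$, followed by a *reset*. The reset requests the sites of $Z$ cyclically more than $2D$ times.

A path that avoids $Z$ during the reset pays at least one per cycle. The value before the reset is therefore $d(\cdot,Z)+K$, where $K$ is the optimal cost of the later phases from $Z$.

**Landmarks reveal nothing during a block.** Let $C\not\supseteq J$. At every time in the block,
$$
w_t(C)=R\,\bigl|(C\cap Q)\triangle J\bigr|+K.\tag{6}
$$
The lower bound follows from the cost of reaching $Z$. For the upper bound, note that $C$ has at least $q+1$ servers outside $J$. Fill the empty sites of $Y$ from $Q\setminus J$, and serve the rest of the block for free. Then send the server on $Y\setminus Y_0$ and those remaining on $Q\setminus J$ to the empty sites of $J$. This attains (6).

**Earlier values reveal little.** Fix $J$, all other phases, and the policy's randomness. Earlier observations depend on the block only through the value function at its start. After subtracting $K$, this function has $n$ integer entries of size $O(b)$. Here and below, constants may depend on $q$ and $\mathcal D$ but not on $b$.

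There are thus $b^{O(1)}$ possible histories. By (6), the policy acts on the block as one of $b^{O(1)}$ fixed deterministic online algorithms.

Each of these is an algorithm with at most $q$ servers on $Y$ until it occupies all of $Y$ or pays at least $R$ in a round. From that point, continue it as an arbitrary $q$-server algorithm. Make the result lazy, which does not increase its cost. Its cost per sample is then bounded and has conditional mean at least $\mu$.

By Azuma's inequality, it pays at least $b\mu/2$ except with probability $e^{-\Omega(b)}$. For large $b$, all $b^{O(1)}$ algorithms do so simultaneously with probability at least $1/2$.

If the policy ever occupies all of $Y$, some site of $J$ is empty, and it pays at least $R$ before the reset ends. In every case it pays at least $b\mu/2$ in the phase on the event above.

Removing the conditioning on $J$, its expected cost per phase is at least $b\mu/8$. The expected optimum is at most $b\nu$ per phase, plus $D$ for the initial move. Repeating phases overcomes any additive constant, so the competitive ratio is at least $\mu/(8\nu)=\Omega(\log^2k)$. ∎
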